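# Mixed Causal Models from Partial Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spiegler (2017) studies an analyst who merges overlapping datasets by iterated imputation. He asks when the resulting belief factorizes the true distribution according to a directed acyclic graph (DAG). I solve the corresponding problem for fixed convex combinations of such factorizations, assuming finitely-valued variables, full-support distributions and interior merging weights. A representation exists if and only if the sequence of datasets satisfies an explicit weakening of the running intersection property. It is then unique up to DAG equivalence, and I give a formula for it. Otherwise, every fixed linear combination of factorizations misses the belief at almost every distribution. If the variables take sufficiently many values, this remains true when the weights may depend on the distribution. Finally, allowing nested datasets, I characterize the DAGs that can enter a representation. They include imperfect DAGs, which can never represent the belief on their own.

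## 1 Introduction

A report assembled from incomplete data contains correlations that were observed and correlations that were manufactured when the gaps were filled. A reader who cannot tell them apart acquires a distorted belief. Spiegler (2017) models this situation with an analyst who receives datasets one at a time and merges each with his current spreadsheet by stochastic imputation. If the datasets can be ordered with a running intersection, and they arrive in a maximally overlapping order, the final belief looks as if a perfect DAG had been fitted to the truth. If they cannot be so ordered, no DAG describes the belief.

This leaves much of the procedure's behavior undescribed. A dataset that relates two variables for the first time can contradict what the analyst has already imputed. His response is a compromise, and the natural description of a compromise is a *mixture* of causal models. Spiegler gives one example of such a mixture, on a restricted domain of distributions. The present paper determines exactly when mixtures arise on the unrestricted domain, and which causal models they contain.

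### 1.1 A "Mortgage" Example

A bank's analyst first obtains a dataset on education $e$ and income $y$. He then obtains one on house values $h$ and regions $r$. The two have no variable in common, so his merged spreadsheet makes $y$ and $h$ independent.

A third dataset records $y$, $h$ and loan size $\ell$. In the old rows, he imputes $\ell$ from $(y,h)$. In the new rows, he imputes $e$ from $y$ and $r$ from $h$. Let $p$ be the true distribution and $\alpha_3$ the share of old rows. The resulting frequencies are

$$p(e\mid y)\,p(r\mid h)\,p(\ell\mid y,h)\,\big[\alpha_3\,p(y)p(h)+(1-\alpha_3)\,p(y,h)\big].$$

No single DAG generates this expression for all $p$. It is, however, an average of two factorizations. The first follows the imperfect DAG

$$e\leftarrow y\rightarrow \ell\leftarrow h\rightarrow r,$$

and the second adds a link between $y$ and $h$.

Now a fourth dataset arrives, which reports default $d$. If it covers $(y,h,d)$, the belief remains a mixture. The expression above is multiplied by $p(d\mid y,h)$, and $\alpha_3$ is replaced by $\alpha_3\alpha_4$. If instead it covers $(\ell,d)$, Theorem 2 below shows that no fixed combination of factorizations describes the belief. In both cases the four datasets could have been ordered with a running intersection. The difference is that the dataset $(\ell,d)$ touches a distorted variable, $\ell$, without covering the pair $(y,h)$ in which the distortion originated.

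### 1.2 Preview of the Results

Throughout, variables take finitely many values, the true distribution has full support, and merging weights lie strictly between zero and one. I introduce a *weak running intersection property* (WRIP) of ordered databases and prove three results.

Theorem 1 shows that under WRIP the output is a mixture of DAG factorizations. It is the average belief of an analyst who settles each conflict between old and new data by tossing a coin. I identify the DAG that belongs to each sequence of tosses.

Theorem 2 is the converse. Without WRIP, every fixed linear combination of factorizations fails at almost every distribution, even if negative weights are allowed. When the variables take enough values, the output almost never lies in the linear span of the factorizations. Together, the two theorems classify all ordered databases, and the single-DAG characterization follows as a corollary.

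Theorem 3 characterizes, by three graphical conditions, the DAGs that can receive positive weight when datasets may be nested. This is the counterpart of Spiegler's conclusion that only perfect DAGs can be extrapolated. That conclusion does not extend to mixtures: causal models with identifiable link directions can receive weight arbitrarily close to one.

## 2 Databases and Representations

Let $N=\{1,\dots,n\}$. Variable $i$ takes values in a finite set $X_i$ with $|X_i|\ge2$, and $X=\times_iX_i$. The objective distribution $p$ ranges over all full-support distributions on $X$. "Almost every" refers to Lebesgue measure on this set.

An *ordered database* is a sequence $\bar{\mathcal S}=(S_1,\dots,S_m)$ of nonempty sets, called datasets, that cover $N$. Put $B_0=\varnothing$ and

$$B_k=S_1\cup\dots\cup S_k,\qquad T_k=S_k\cap B_{k-1}.$$

Let $b(i)$ be the first round $k$ with $i\in S_k$. Spiegler assumes for notational convenience that no dataset contains another. I allow nested and repeated datasets, so Theorems 1 and 2 cover his databases as a special case.

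### 2.1 The Procedure

Fix $\alpha\in(0,1)^m$. Starting from $q^0=1$, define distributions $q^k$ over $X_{B_k}$ by

$$q^k(x_{B_k})=q^{k-1}(x_{B_{k-1}-T_k}\mid x_{T_k})\,\big[\alpha_kq^{k-1}(x_{T_k})+(1-\alpha_k)p(x_{T_k})\big]\,p(x_{S_k-T_k}\mid x_{T_k}).\tag{1}$$

Equivalently,

$$q^k(x_{B_k})=q^{k-1}(x_{B_{k-1}})\,\frac{p(x_{S_k})}{p(x_{T_k})}\left[\alpha_k+(1-\alpha_k)\frac{p(x_{T_k})}{q^{k-1}(x_{T_k})}\right].\tag{2}$$

This is Spiegler's iterative extrapolation procedure. Its output is $f(\bar{\mathcal S},\alpha,p)=q^m$. The coefficient $\alpha_1$ plays no role.

The formulas also make sense for a vector $a\in\{0,1\}^m$ in place of $\alpha$. I write $q_a^k$ for the resulting beliefs. When $a_k=1$, the analyst keeps his old belief about the overlap $T_k$. When $a_k=0$, he replaces it with the new data, and I call $S_k$ an *overwriting* dataset.

### 2.2 Mixed-DAG Representations

For a DAG $R$ on $N$, let $R(i)$ be the set of parents of $i$, and let $F(i)=R(i)\cup\{i\}$ be its *family*. Define

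$$p_R(x)=\prod_{i\in N}p(x_i\mid x_{R(i)}).$$

A clique is *ancestral* if it contains the parents of all its members. In that case $p_R$ and $p$ have the same marginal on it. A DAG is *perfect* if every parent set is a clique.

Two DAGs are *equivalent* if they have the same skeleton and the same v-structures (triples $y\to v\leftarrow z$ with $y,z$ unlinked). Equivalent DAGs have the same $p_R$ (Verma and Pearl (1991)). Sums over $R$ below contain one DAG from each equivalence class, and $d_n$ denotes the number of classes.

The output has a *mixed-DAG representation* if there is a probability vector $\lambda$ such that

$$f(\bar{\mathcal S},\alpha,p)=\sum_R\lambda_Rp_R\quad\text{for every }p.$$

It has a *DAG representation* if $\lambda$ can be concentrated on one class.

A nonempty set $A$ is *headed* in $R$ if $A\subseteq F(i)$ for some $i\in A$, its *head*. A pair is headed exactly when it is linked. Unlinked nodes $y,z$ have the common child $v$ exactly when $\{y,z,v\}$ is headed. Thus the headed sets determine the equivalence class. They are the support of the characteristic imset of Hemmecke, Lindner and Studený (2010).

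## 3 Examples

The claims in this section follow from Theorems 1 and 2.

**Example 3.1: Bilateral data**

Suppose the datasets are distinct pairs, viewed as the edges of a graph. If the graph is a forest, every order of arrival gives a mixed-DAG representation. To obtain it, consider the edges $S_k$ whose endpoints had both been seen before round $k$. Delete each of them independently with probability $\alpha_k$, and factorize $p$ along the remaining forest. If the graph has a cycle, no order gives a mixed-DAG representation. In particular, the domain restriction in Spiegler's "partial cursedness" example, which uses a triangle, cannot be dropped.

**Example 3.2: Partial correlation neglect**

The database $(\{1\},\{2\},\{1,2,3\})$ produces

$$\alpha_3\,p(x_1)p(x_2)p(x_3\mid x_1,x_2)+(1-\alpha_3)\,p(x_1,x_2,x_3).$$

Spiegler shows that the collider $1\to3\leftarrow2$ cannot be extrapolated. With nested datasets, every intermediate degree of this form of correlation neglect can be, on the unrestricted domain.

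**Example 3.3: "Small gaps first"**

The database $(\{1\},\{2\},\{3\},\{1,2,4\},\{1,2,3,5\})$ has a mixed-DAG representation. If the last two datasets are interchanged, it has none. In the second order, the analyst fills the gap among $1,2,3$ and then revisits only part of it.

## 4 General Analysis

An ordered database satisfies the *running intersection property* (RIP) if each $T_k$, $k\ge2$, lies in an earlier dataset. A collection of sets satisfies RIP\* if some ordering of it satisfies RIP.

**Definition 1** *A **bridge** is an overlap $T_k$, $k\ge2$, that lies in no earlier dataset. The dataset $S_k$ is **clean** if $k=1$ or if $T_k$ lies in an earlier clean dataset. A set of variables is clean if it lies in a clean dataset.*

RIP holds exactly when there are no bridges, and then all datasets are clean.

**Definition 2** *An ordered database satisfies **WRIP** if:*

*(W1) for every $k$, the collection $\{S_1,\dots,S_k\}$ satisfies RIP\*;*

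*(W2) whenever $j<k$ and $S_j\cap S_k$ is not clean, every bridge contained in $S_j$ is contained in $S_k$.*

RIP implies WRIP, and WRIP implies RIP\*. The two versions of the mortgage example show that neither implication can be reversed. There, the only bridge is $\{y,h\}$, and the set $\{\ell\}$ is not clean.

**Definition 3** *A nonempty set $A$ is **early** if $A\subseteq S_{b(i)}$ for some $i\in A$. Otherwise it is **late**.*

Equivalently, $A$ is early if $A\subseteq S_k$ and $A\not\subseteq B_{k-1}$ for some $k$. Singletons are early, and a union of late sets is late.

*Graphs of databases*

Let $G_k$ be the undirected graph on $B_k$ that joins two variables if they appear together in one of $S_1,\dots,S_k$. I use two standard facts.

First, the following are equivalent (Beeri et al. (1983)):

- $\{S_1,\dots,S_k\}$ satisfies RIP\*.
- $G_k$ is chordal, and each of its cliques lies in one of $S_1,\dots,S_k$.
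- There is a *join tree*: a tree on $\{1,\dots,k\}$ in which the datasets containing any given variable form a subtree.

Second, a chordal graph $G$ is the skeleton of a perfect DAG, in which any prescribed clique can be made ancestral (see Cowell et al. (1999)). All these DAGs are equivalent. Write $\pi_G$ for their common factorization of $p$, and $\pi_k$ for $\pi_{G_k}$. Then $\pi_G$ agrees with $p$ on every clique. If the outside neighbors of a set $U$ form a clique $D$, making $D$ ancestral shows that

$$\pi_G(x_U\mid \text{all other variables})=\pi_{G[U\cup D]}(x_{U\cup D})/p(x_D),\tag{3}$$

where $G[\cdot]$ denotes an induced subgraph.

The *pieces* in round $k$ are the connected components $U$ of $G_{k-1}-T_k$. Let $D_U\subseteq T_k$ be the set of outside neighbors of $U$ in $G_{k-1}$, and put $W_U=U\cup D_U$. The next four lemmas are proved in Appendix I.

**Lemma 1** *(a) A nonempty clean set is early, and the first dataset containing it is clean. The dataset $S_k$ is clean if and only if $T_k$ is clean.*

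*(b) Bridges are late. A late subset of $S_k$ lies in $T_k$, and in some bridge $T_i$ with $i\le k$.*

**Lemma 2** *Assume (W2). Every unclean dataset $S_k$ contains a bridge $K_k\subseteq T_k$ that contains all late subsets of $S_k$. If $v\in S_k-K_k$, then $S_{b(v)}$ is unclean and $K_{b(v)}=K_k$. In particular, every clean subset of $S_k$ lies in $K_k$.*

**Lemma 3** *Assume WRIP, and let $U$ be a piece in round $k$. Then $D_U$ lies in an earlier dataset. If $D_U$ is not clean, $U$ meets none of the bridges among $T_1,\dots,T_{k-1}$.*

**Lemma 4** *Suppose (W1) first fails in round $k$. Then there is a set $V\subseteq B_{k-1}$ with $|V|\ge3$, and a cycle through all of $V$, with the following property. Each set $S_j\cap V$, $j\le k$, has at most two elements, and those with two elements are exactly the edges of the cycle.*

*Rare values*

The following limit simplifies the procedure. For each $i$, choose a nonempty set $Y_i\subseteq X_i$ of *common* values, and call the other values *rare*. Fix a full-support distribution $\mu$ on $Y=\times_iY_i$. Let $u$ be any positive function on $X$ that equals $\mu$ on $Y$. Let $r(x)$ count the rare coordinates of $x$, and set

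$$p_\varepsilon(x)\propto\varepsilon^{r(x)}u(x).$$

For $u$, and for the functions $Q^k$ below, a "marginal" is formed by summing the omitted variables over their *common values only*. As $\varepsilon\to0$, we have $\varepsilon^{-r(x_A)}p_\varepsilon(x_A)\to u(x_A)$. By induction on $k$, the beliefs $q^k$ generated by $p_\varepsilon$ satisfy $\varepsilon^{-r}q^k\to Q^k$. Here $Q^k$ is positive and obeys (2) with $u$ in place of $p$. Likewise,

$$\varepsilon^{-r(x)}(p_\varepsilon)_R(x)\to u_R(x)=\prod_i\frac{u(x_{F(i)})}{u(x_{R(i)})}.$$

In the *simple limit*, every variable has a single common value. Fix one rare value for each variable, and index a configuration by its set $A$ of rare coordinates. Then $u_\varnothing=1$, the other numbers $u_A$ are arbitrary positive parameters, and

$$Q^k_A=Q^{k-1}_{A\cap B_{k-1}}\frac{u_{A\cap S_k}}{u_{A\cap T_k}}\left[\alpha_k+(1-\alpha_k)\frac{u_{A\cap T_k}}{Q^{k-1}_{A\cap T_k}}\right],\qquad u_R(A)=\prod_{i\in A}\frac{u_{A\cap F(i)}}{u_{A\cap R(i)}}.\tag{4}$$

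Both expressions involve only parameters $u_E$ with $E\subseteq A$.

**Lemma 5** *(a) Inequivalent DAGs have distinct Laurent monomials $u_R(N)$. Hence the maps $p\mapsto p_R$, one from each class, are linearly independent.*

*(b) Let $a\in\{0,1\}^m$, and suppose $q_a^m=p_R$ for every $p$. Then a nonempty set is headed in $R$ if and only if it is early or lies in an overwriting dataset.*

**Proof.** (a) The monomial $u_R(N)$ determines $u_R(A)$ through the substitution $u_E\mapsto u_{E\cap A}$. The exponent of $u_A$ in $u_R(A)$ is one if $A$ is headed, and zero otherwise. So $u_R(N)$ determines the class of $R$. Distinct monomials are linearly independent.

(b) Follow the dependence of $Q_A^k$ on $u_A$ in (4). In the first round with $A\subseteq B_k$, it is proportional to $u_A$ if $A$ is early, and free of $u_A$ otherwise. A later overwriting dataset that contains $A$ resets it to $u_A$. Every other later round multiplies it by a factor free of $u_A$. Now compare with the exponent found in (a). ■

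### 4.1 The Main Results

Let $a$ be random, with independent coordinates and $\Pr(a_k=1)=\alpha_k$.

**Theorem 1** *Suppose $\bar{\mathcal S}$ satisfies WRIP. For each $a\in\{0,1\}^m$ there is a DAG $R_a$ whose headed sets are the early sets and the nonempty subsets of overwriting datasets. For every $\alpha\in(0,1)^m$ and every $p$,*

$$f(\bar{\mathcal S},\alpha,p)=\sum_{a\in\{0,1\}^m}\ \prod_{k=1}^m\alpha_k^{a_k}(1-\alpha_k)^{1-a_k}\ p_{R_a}.$$

*The total weight on each equivalence class is the same in every mixed-DAG representation of the output.*

**Proof.** I prove three claims together, by induction on $k$.

(i) $q^k=\mathbb E\,q_a^k$.

(ii) For every $a$ and every clean $E\subseteq B_k$, there is a DAG $R$ on $B_k$ with $q_a^k=p_R$ for all $p$, such that all links of $R$ are edges of $G_k$ and $E$ is an ancestral clique.

(iii) For fixed $p$, we have $q_a^k=\pi_k\prod_C\varphi_C(x_C)$, where $C$ ranges over the bridges among $T_1,\dots,T_k$. The factors are positive, and different factors depend on disjoint sets of coordinates of $(a_1,\dots,a_k)$.

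Claims (i) and (ii), together with Lemma 5, give the theorem. All three claims are immediate for $k=1$. For the inductive step, write $T=T_k$ and $B=B_{k-1}$.

Each bridge $C$ from an earlier round is a clique of $G_{k-1}$. So either $C\subseteq T$, or $C$ meets exactly one piece $U$ and lies in $W_U$. By (iii),

$$q_a^{k-1}(x_{B-T}\mid x_T)=\prod_Uq_a^{k-1}(x_U\mid x_{D_U}),\tag{5}$$

$$q_a^{k-1}(x_T)=\pi_{k-1}(x_T)\prod_{C\subseteq T}\varphi_C(x_C)\prod_UZ_U(x_{D_U}),\tag{6}$$

where

$$Z_U=\sum_{x_U}\pi_{k-1}(x_U\mid x_{D_U})\prod_{C\cap U\ne\varnothing}\varphi_C,\qquad q_a^{k-1}(x_U\mid x_{D_U})=\frac{\pi_{k-1}(x_U\mid x_{D_U})}{Z_U}\prod_{C\cap U\ne\varnothing}\varphi_C.$$

Call $U$ *plain* if it meets no such bridge. Then $Z_U=1$. If $U$ is not plain, $D_U$ is clean by Lemma 3, so (ii) gives $q_a^{k-1}(x_{D_U})=p(x_{D_U})$ for every $a$.

*Proof of (i).* Let $J_U$ be the set of coordinates of $a$ that enter the factors meeting $U$. Let $J_T$ be the set that enters the factors with $C\subseteq T$. These sets are pairwise disjoint, and (5) depends only on $\bigcup_UJ_U$.

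I claim that $q_a^{k-1}(x_T)$ depends only on $J_T$. If $U$ is not plain, then

$$q_a^{k-1}(x_{B-U})=p(x_{D_U})\,q_a^{k-1}(x_{B-W_U}\mid x_{W_U}).$$

The factors meeting $U$ cancel from the last conditional. Since $T\subseteq B-U$, the marginal on $T$ does not depend on $J_U$. This proves the claim.

Thus (5), (6) and $a_k$ are independent random objects. By the inductive hypothesis, $q^{k-1}$ is the product of the expectations of (5) and (6). These expectations are therefore its conditional given $x_T$ and its marginal on $T$. Taking expectations in (1) gives (i).

*Proof of (ii).* Put $g_U=p(x_{D_U})\,q_a^{k-1}(x_U\mid x_{D_U})$. I first show that if $E=D_U$, or if $E$ is a clean subset of $W_U$, then $g_U$ is the factorization of $p$ by a DAG on $W_U$, with links in $G_{k-1}$, in which $E$ is an ancestral clique.

If $U$ is plain, (3) gives $g_U=\pi_{G_{k-1}[W_U]}$. The set $E$ is a clique of this graph by Lemmas 1(a) and 3, so the assertion holds.

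If $U$ is not plain, use (ii) to write $q_a^{k-1}=p_R$ with $D_U$ ancestral. Then $W_U$ contains the parents of all its members, so $g_U=p_{R[W_U]}$. Also write $q_a^{k-1}=p_{R'}$ with $E$ ancestral. By Lemma 5(a), $R$ and $R'$ are equivalent, and hence so are their subgraphs on $W_U$. The DAG $R'[W_U]$ is as required.

Now let $E\subseteq B_k$ be clean, and suppose $a_k=0$. Then

$$q_a^k=p(x_{S_k})\prod_U\frac{g_U}{p(x_{D_U})}.$$

If $E\subseteq S_k$, take a complete DAG on $S_k$ that lists $E$ first. Attach the DAG of each piece $U$, with $D_U$ ancestral. If $E\not\subseteq S_k$, then $E$ lies in an earlier dataset by Lemma 1(a), so $E\subseteq W_{U_0}$ for some piece $U_0$. Begin with the DAG for $g_{U_0}$ in which $E$ is ancestral. Append the nodes of $S_k-D_{U_0}$ one at a time, giving each the members of $S_k$ already present as parents. Then attach the other pieces as before.

Suppose $a_k=1$. If $E\subseteq B$, take the DAG for $q_a^{k-1}$ with $E$ ancestral and append $S_k-T$ in the same way. If $E\not\subseteq B$, Lemma 1(a) shows that $S_k$ and $T$ are clean. Then $q_a^{k-1}(x_T)=p(x_T)$, the value of $a_k$ is irrelevant, and the previous case applies.

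*Proof of (iii).* Each $D_U$ is a clique of $G_{k-1}$, so $G_k$ and $G_{k-1}$ agree on $W_U$. By (3), $\pi_k=p(x_{S_k})\,\pi_{k-1}(x_{B-T}\mid x_T)$. Consequently,

$$\frac{q_a^k}{\pi_k}=\frac{q_a^{k-1}}{\pi_{k-1}}\,\psi,\qquad \psi=\begin{cases}\pi_{k-1}(x_T)/p(x_T)&\text{if }a_k=1,\\ \pi_{k-1}(x_T)/q_a^{k-1}(x_T)&\text{if }a_k=0.\end{cases}$$

If $S_k$ is clean, $\psi=1$. Otherwise, $\psi$ is a function of $x_{K_k}$. This is obvious when $T$ is a bridge, because then $K_k=T$. When $T$ is not a bridge, $\pi_{k-1}(x_T)=p(x_T)$, and we can use (6): by Lemma 2, $K_k$ contains every bridge $C\subseteq T$, as well as $D_U$ for every piece that is not plain.

Take $\psi\prod_{C\subseteq T}\varphi_C$ as the new factor for $K_k$, and replace the other factors with $C\subseteq T$ by one. The new factor depends on $a$ only through $J_T$ and $a_k$. This proves (iii). ■

For the converse, it is not enough to find one round in which the mixture structure breaks down, because later datasets might restore it. The next lemma rules this out. Its proof is in Appendix II.

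**Lemma 6** *Fix $\alpha\in(0,1)^m$, and suppose WRIP fails. One can choose $\mu$ and sets $Y_i$ with $|Y_i|\le2$ such that no real weights $\lambda$ satisfy*

$$Q^m(x)=\sum_R\lambda_Ru_R(x)\quad\text{for all }u\text{ and }x.$$

*This holds even if $x$ may use at most one designated rare value of each variable. If (W1) fails, then $Q^m(x)/\max_Ru_R(x)$ is unbounded in $u$, for some $x$.*

**Theorem 2** *Fix $\alpha\in(0,1)^m$, and suppose $\bar{\mathcal S}$ violates WRIP.*

*(a) For every real vector $\lambda$, we have $f(\bar{\mathcal S},\alpha,p)\ne\sum_R\lambda_Rp_R$ for almost every $p$.*

*(b) If $|X_i|\ge d_n+3$ for every $i$, then for almost every $p$ the output $f(\bar{\mathcal S},\alpha,p)$ lies outside the linear span of the distributions $p_R$.*

*(c) If (W1) fails, then for every constant $\gamma$ there is a nonempty open set of distributions $p$ for which $f(\bar{\mathcal S},\alpha,p)(x)>\gamma\max_Rp_R(x)$ at some $x$.*

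**Proof.** (a) The difference between the two sides is a rational function of $p$. If it vanished identically, the rare-value limit would contradict Lemma 6. A nonzero rational function vanishes on a null set.

(b) Take $Y$ and $\mu$ from Lemma 6, and first give each variable exactly one rare value. Regard $Q^m$ and the $u_R$ as $d_n+1$ functions of $(u,x)$.

At the configuration $x$ with all coordinates rare, the marginals $u(x_A)$, $A\ne\varnothing$, can be assigned arbitrary positive values. So the $u_R$ are linearly independent by Lemma 5(a). By Lemma 6, they remain so when $Q^m$ is added. Hence there are $d_n+1$ points $(u^l,x^l)$ at which the matrix of values of these functions is nonsingular.

In the actual state space, every variable has at least $d_n+1$ rare values. Embed the $l$-th problem using the $l$-th rare value of each variable. The embedded copies intersect only in $Y$, where every $u^l$ equals $\mu$. So one positive function $u$ extends all the $u^l$. Marginals in the limit involve sums over common values only, so $Q^m$ and $u_R$ on the $l$-th copy depend only on $u^l$.

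Consider the square matrix whose $l$-th row lists the output and all the $p_R$ at the embedded configuration $x^l$. Evaluate it at $p_\varepsilon$, and divide row $l$ by $\varepsilon^{r(x^l)}$. The result converges to a nonsingular matrix. The determinant is therefore a nonzero rational function of $p$, and it is nonzero almost everywhere.

(c) Use the last assertion of Lemma 6, take $\varepsilon$ small, and apply continuity. ■

Parts (a) and (c) apply to binary variables. Part (c) shows that when (W1) fails, even convex weights that depend on $p$ cannot describe the output for all $p$. The bound in part (b) is not optimized. Unlike the counterexample in Spiegler's Theorem 2, the distributions obtained here may depend on $\alpha$.

**Corollary 1** *For each $\alpha\in(0,1)^m$, the output has a DAG representation if and only if $\bar{\mathcal S}$ satisfies RIP. The DAG is then perfect.*

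**Proof.** Under RIP, every nonempty subset of a dataset is clean, hence early. So all the $R_a$ have the same headed sets. These sets are cliques, so there are no v-structures.

Conversely, a DAG representation implies WRIP by Theorem 2. A bridge would be headed in $R_{(0,\dots,0)}$ but not in $R_{(1,\dots,1)}$. Two classes would then have positive weight, contradicting uniqueness. ■

Corollary 1 is implicit in Spiegler's proofs. His statement uses maximally overlapping orderings, in which each successive dataset has the largest available intersection with the union of its predecessors. For non-nested datasets satisfying RIP\*, every such ordering satisfies RIP (Alon (2016)). Since WRIP implies RIP\*, we obtain a dichotomy.

**Corollary 2** *Suppose the datasets are non-nested and the ordering is maximally overlapping. For each $\alpha\in(0,1)^m$, either the output has a perfect-DAG representation, or all the conclusions of Theorem 2 hold, under the restriction on $|X_i|$ in part (b).*

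### 4.2 Which Causal Models Can Enter a Mixture?

Call a nonempty parent set $R(v)$ a *core* if it is not headed. A DAG is perfect exactly when it has no core. Indeed, cliques are headed, and a headed parent set lies in the family of an earlier node, so the converse follows by induction.

**Definition 4** *A DAG $R$ is **quasi-perfect** if:*

*(Q1) whenever $C$ is a core, $C\subseteq R(v)$ and $v\to w$, we have $C\subseteq R(w)$;*

*(Q2) any two cores are nested or intersect in a (possibly empty) clique;*

*(Q3) every chordless cycle of length at least four in the skeleton has the form $y\to v\leftarrow z$, $y\to w\leftarrow z$.*

**Theorem 3** *The class of $R$ has positive weight in a mixed-DAG representation of the output, for some ordered database (nested datasets allowed) and some $\alpha\in(0,1)^m$, if and only if $R$ is quasi-perfect. The weight can then be made arbitrarily close to one. It can equal one only if $R$ is perfect.*

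The proof is in Appendix III. Perfect DAGs satisfy the three conditions vacuously. The collider $1\to3\leftarrow2$ is also quasi-perfect. Adding a node $4$ and the link $3\to4$ violates (Q1), unless $1$ and $2$ also become parents of $4$. Thus the procedure can generate partial belief in independent causes, but these causes must be perceived as acting directly on everything downstream of their common effect. The diamond $1\to2\to4$, $1\to3\to4$ violates (Q3) and never enters a mixture.

Nested datasets are needed only in the "if" direction. They can be avoided by adding one new private variable to each dataset. This changes no overlap and preserves WRIP, and $R$ then appears as the subgraph induced on the original variables.

## 5 Relation to Maximum Entropy

Under RIP\*, the maximum-entropy extension of the observed marginals is $\pi_m$ (Hájek, Havránek and Jiroušek (1992)). Under RIP, this is also the procedure's output. Under WRIP it remains one component of the output, with a weight that can be read off the database.

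**Corollary 3** *Assume WRIP. The output agrees with $p$ on every clean set. The weight of $\pi_m$ in its mixed-DAG representation is the probability that every bridge lies in some overwriting dataset.*

**Proof.** The first assertion follows from claims (i) and (ii) in the proof of Theorem 1. The headed sets of a perfect DAG with skeleton $G_m$ are the nonempty subsets of datasets. By Lemma 1(b), all of these are headed in $R_a$ exactly when every bridge lies in an overwriting dataset. ■

## 6 Related Literature

The model and the single-DAG results are due to Spiegler (2017), which is the closest work. Mixed-DAG representations were introduced in Spiegler (2016), and they are related to the partial cursedness of Eyster and Rabin (2005). Spiegler (2020) shows that perfection also governs whether a causal model distorts the marginals of individual variables. Ambuehl, Bhui and Thysen (2026) survey the subsequent literature. I know of no earlier characterization of the databases or the DAGs that give rise to mixtures.

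The two extreme versions of a round are the right and left composition operators of Jiroušek (1997). Sequential right composition has the same representation power as Bayesian networks (see Malvestuto (2016)). The restrictions in Theorem 3 thus come from requiring an exact mixture at interior weights. Overwriting is a step of iterative proportional fitting. Haberman (1974) shows that such fitting is exact after one cycle under RIP, and Coons, Langer and Ruddy (2022) extend this sufficient condition to partition models. Those results concern the maximum-likelihood distribution rather than mixtures.

Two tools have close antecedents. The requirement that the boundary of each piece lie in a dataset is the collapsibility condition of Asmussen and Edwards (1983). The exponents of $u_R(N)$ are essentially the standard imset of Studený (2005), and Lemma 5(a) restates the known fact that imsets identify equivalence classes.

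Statistical mixtures of DAG models (Thiesson et al. (1998)) are different objects. Their components have separate parameters, whereas all components here are fitted to the same $p$.

## 7 Conclusion

For interior weights and the full-support domain, ordered databases fall into three classes. Under RIP, the belief is described by one perfect DAG. Under WRIP without RIP, it is a unique nondegenerate mixture of quasi-perfect DAGs. In all remaining cases, no fixed combination of DAG factorizations describes it.

Two questions remain open here. One is the classification on restricted domains, where the true distribution itself obeys a causal model. The other is whether convex weights that depend on $p$ can describe the output when variables take few values and only (W2) fails.

## References

Alon, N. (2016), "Problems and Results in Extremal Combinatorics III," *Journal of Combinatorics* 7, 233–256.

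Ambuehl, S., R. Bhui and H. Thysen (2026), "Mental Models of Causal Structure in Economics and Psychology," arXiv:2603.29070.

Asmussen, S. and D. Edwards (1983), "Collapsibility and Response Variables in Contingency Tables," *Biometrika* 70, 567–578.

Beeri, C., R. Fagin, D. Maier and M. Yannakakis (1983), "On the Desirability of Acyclic Database Schemes," *Journal of the ACM* 30, 479–513.

Coons, J., C. Langer and M. Ruddy (2022), "Rational Partition Models under Iterative Proportional Scaling," arXiv:2206.00173.

Cowell, R., P. Dawid, S. Lauritzen and D. Spiegelhalter (1999), *Probabilistic Networks and Expert Systems*, Springer.

Eyster, E. and M. Rabin (2005), "Cursed Equilibrium," *Econometrica* 73, 1623–1672.

Haberman, S. (1974), *The Analysis of Frequency Data*, University of Chicago Press.

Hájek, P., T. Havránek and R. Jiroušek (1992), *Uncertain Information Processing in Expert Systems*, CRC Press.

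Hemmecke, R., S. Lindner and M. Studený (2010), "Learning Restricted Bayesian Network Structures," arXiv:1011.6664.

Jiroušek, R. (1997), "Composition of Probability Measures on Finite Spaces," *Uncertainty in Artificial Intelligence* 13.

Malvestuto, F. (2016), "Compositional Models, Bayesian Models and Recursive Factorization Models," *Kybernetika* 52, 696–723.

Spiegler, R. (2016), "Bayesian Networks and Boundedly Rational Expectations," *Quarterly Journal of Economics* 131, 1243–1290.

Spiegler, R. (2017), "'Data Monkeys': A Procedural Model of Extrapolation from Partial Statistics," *Review of Economic Studies* 84, 1818–1841.

Spiegler, R. (2020), "Can Agents with Causal Misperceptions Be Systematically Fooled?" *Journal of the European Economic Association* 18, 583–617.

Studený, M. (2005), *Probabilistic Conditional Independence Structures*, Springer.

Thiesson, B., C. Meek, D. Chickering and D. Heckerman (1998), "Learning Mixtures of DAG Models," *Uncertainty in Artificial Intelligence* 14.

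Verma, T. and J. Pearl (1991), "Equivalence and Synthesis of Causal Models," *Uncertainty in Artificial Intelligence* 6, 255–268.

## Appendix I: Proofs of Lemmas 1–4

**Lemma 1.** (a) Let $S_l$ be the first clean dataset containing $A\ne\varnothing$. If $A\subseteq B_{l-1}$, then $A\subseteq T_l$ lies in an earlier clean dataset, a contradiction. So $A$ is early, and $S_l$ is the first dataset containing it. In particular, if $T_k$ is clean and $k\ge2$, it lies in a clean dataset that precedes round $k$, so $S_k$ is clean. The converse is immediate.

(b) If a bridge $T_k$ lies in $S_l$, then $l\ge k$, so $T_k\subseteq B_{l-1}$. Hence it is late. A late subset $A$ of $S_k$ lies in $B_{k-1}$, and thus in $T_k$. If $S_i$ is the first dataset containing $A$, then $A\subseteq T_i$ and $T_i$ is a bridge. ■

**Lemma 2.** Use induction on $k$. If $T_k$ is a bridge, put $K_k=T_k$. Otherwise $T_k\subseteq S_j$ for some $j<k$. Then $S_j\cap S_k=T_k$ is unclean, so $S_j$ is unclean, and (W2) gives $K_j\subseteq T_k$. Put $K_k=K_j$.

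Late subsets of $S_k$ lie in $T_k$, and hence in $K_k$. A variable $v\in S_k-K_k$ either has $b(v)=k$ or, in the second case, belongs to $S_j-K_j$. This gives the assertion about $b(v)$. By Lemma 1(a), such a variable belongs to no clean set. ■

**Lemma 3.** Take a join tree of $S_1,\dots,S_k$. Any two of these datasets that meet $U$ are connected by a chain in which consecutive datasets share a variable of $U$. So the datasets meeting $U$ form a subtree, which excludes $k$. Let $j$ be its node closest to $k$. Each member of $D_U$ belongs to $S_k$ and to a dataset in the subtree, and therefore to $S_j$. Thus $D_U=S_j\cap S_k$.

Suppose $D_U$ is unclean. I claim that every $S_l$ in the subtree is unclean and has $K_l\subseteq S_k$. This holds for $l=j$ by (W2). Suppose it holds for $l$, and let $S_{l'}$ share a variable $v\in U$ with $S_l$. Since $v\notin K_l$, the set $\{v\}$ is unclean by Lemma 2. So $S_l\cap S_{l'}$ and $S_{l'}$ are unclean.

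If $l'<l$, (W2) gives $K_{l'}\subseteq S_l$, whence $K_{l'}\subseteq K_l\subseteq S_k$. If $l'>l$, (W2) gives $K_l\subseteq S_{l'}$. Then $S_{l'}\cap S_k$ contains the late set $K_l$ and is unclean, so (W2) gives $K_{l'}\subseteq S_k$. This proves the claim.

If $U$ met a bridge $T_i$ with $i<k$, the claim would give $T_i=K_i\subseteq S_k$. This is impossible, since $U$ is disjoint from $S_k$. ■

**Lemma 4.** Suppose every $D_U$ in round $k$ is a clique of $G_{k-1}$. Then $G_k$ and $G_{k-1}$ agree on each $W_U$. A clique or chordless cycle of $G_k$ that meets $U$ lies in $W_U$, and one that meets no piece lies in $S_k$. So $G_k$ is chordal and its cliques lie in datasets, contrary to assumption.

Hence some $D_U$ contains nodes $y,z$ that are nonadjacent in $G_{k-1}$. Let $V$ be the node set of a shortest path from $y$ to $z$ with interior in $U$. This path is induced in $G_{k-1}$, and $S_k\cap V=\{y,z\}$. Closing it with the edge $\{y,z\}$ gives the required cycle. ■

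## Appendix II: Proof of Lemma 6

I first show that a violation of WRIP falls under one of three cases.

1. (W1) fails.
2. There are late sets $A\subsetneq A'$ and rounds $j<k$ with $A'\subseteq S_j$, $A\subseteq S_k$ and $A'\not\subseteq S_k$.
3. There are a late pair $\{y,z\}$, a variable $v$ with $\{y,z\}\subseteq S_{b(v)}$, and a dataset that contains $v$ but not both $y$ and $z$.

Suppose Case 3 does not occur. I claim that every unclean set $D$ of the form $T_k$ or $S_j\cap S_k$ contains a late pair. Use induction on $i=\max_{v\in D}b(v)$, and let $v$ attain the maximum. If all pairs in $D$ were early, then $D\subseteq S_i$. So $S_i$ and $T_i$ would be unclean, and by induction $T_i$ would contain a late pair. As Case 3 does not occur, every dataset containing $v$ contains this pair. The pair also lies in $B_{i-1}$, so it lies in $D$, a contradiction.

Now suppose (W2) fails for $j<k$ and a bridge $C\subseteq S_j$. Take a late pair $A\subseteq S_j\cap S_k$ and put $A'=A\cup C$. This is Case 2.

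*Case 1.* Take $V$ and $k$ from Lemma 4, and use the simple limit. Set $u_E=s\ge1$ when $E$ is an edge of the cycle, and $u_E=1$ for all other $E\subseteq V$. By (4), $Q^l_{\{i\}}=1$ whenever it is defined. For an edge $E$, we have $Q^l_E=1$ whenever it is defined and no dataset has yet contained $E$.

Every round $l$ multiplies the current value of $Q_{V\cap B}$ by at least $\alpha_l$. For $l\le k$ this follows from the form of $S_l\cap V$, and for $l>k$ from $V\subseteq B_{l-1}$. In the first round that contains a given edge, the multiplier is $s$ or $\alpha_l+(1-\alpha_l)s$. There are $|V|$ such rounds, so

$$Q_V^m\ge s^{|V|}\prod_l\min(\alpha_l,1-\alpha_l).$$

In contrast, $u_R(V)\le s^{|V|-1}$ for every $R$. Indeed, each factor in (4) is at most $s$, and a node with no parent in $V$ contributes one. Letting $s\to\infty$ proves both assertions of the lemma in this case.

*Case 2.* Choose $A,A'$ with $|A'-A|$ minimal. Then every $E$ with $A\subsetneq E\subsetneq A'$ is early. Otherwise $(E,A')$ or $(A,E)$ would be a smaller choice, according to whether or not $E\subseteq S_k$.

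Use the simple limit. For $E\subseteq A'$, set

$$u_E=\begin{cases}1&\text{if }A\not\subseteq E,\\ s&\text{if }A\subseteq E\subsetneq A',\\ t&\text{if }E=A'.\end{cases}$$

Let $\beta_l$ be the product of the $\alpha_i$ over rounds $i\le l$ with $A\subseteq S_i$, and put $L_l=\beta_l+(1-\beta_l)s$. Whenever $E\subseteq B_l$, we have

$$Q_E^l=1\ \text{ if }A\not\subseteq E,\qquad Q_E^l=L_l\ \text{ if }A\subseteq E\subsetneq A'.\tag{7}$$

The first identity is immediate from (4). Prove the second by induction on $l$. If $E\subseteq B_{l-1}$, the bracket in (4) equals $L_l/L_{l-1}$, as required. In the first round with $A\subseteq B_l$, we get $Q_A^l=1=L_l$, because $A$ is late. In the first round with $E\subseteq B_l$, for $E\ne A$, earliness gives $E\subseteq S_l$. Then $A\subseteq T_l$, and (4) yields $L_{l-1}\cdot(s/s)\cdot L_l/L_{l-1}=L_l$.

Let $j$ now be the first round whose dataset contains $A'$. Since $A'$ is late, $Q_{A'}^{j-1}$ is defined and free of $t$. By (4) and (7), $Q_{A'}^l$ is affine in $t$ for $l\ge j$. Its slope $c_l(s)$ starts at $c_j=1-\alpha_j$ and obeys

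$$c_l=\begin{cases}\alpha_lc_{l-1}+1-\alpha_l&\text{if }A'\subseteq S_l,\\ c_{l-1}L_l/L_{l-1}&\text{otherwise.}\end{cases}$$

Let $k$ be the first round after $j$ with $A\subseteq S_k$ and $A'\not\subseteq S_k$. Then $c_{k-1}$ is a positive constant, and $0<\beta_{k-1}<1$. Let $s^*<0$ be the root of $L_{k-1}$. For $l\ge k$ we have $\beta_l<\beta_{k-1}$, so $L_l(s^*)\ne0$.

Hence $c_k$ has a pole at $s^*$, and neither rule of the recursion removes it. But a linear combination of the $u_R(A')$ is a Laurent polynomial in $(s,t)$. If it equaled $Q^m_{A'}$, then $c_m$ would have no pole at $s^*$.

*Case 3.* Put $j=b(v)$. Since $\{y,z\}$ is late, it lies in $T_j$. Let $k$ be the first round with $v\in S_k$ and $\{y,z\}\not\subseteq S_k$. Then $k>j$, and we may assume $z\notin S_k$.

Give $y$ and $z$ the common values $0,1$, and give every other variable one common value. Let $\mu(x_y,x_z)$ equal $3/8$ when $x_y=x_z$ and $1/8$ otherwise. Consider only configurations in which all variables other than $v$ are common.

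Write $M^l(x_y,x_z)$ for $Q^l$ when $v$ is common. Once $y$ and $z$ have both appeared, (2) gives

$$M^l=\beta_l/4+(1-\beta_l)\mu,$$

where $\beta_l$ is the product of the $\alpha_i$ over rounds $i\le l$ with $\{y,z\}\subseteq S_i$. Here I use the lateness of the pair and the uniform marginals of $\mu$.

Write $h(x_y,x_z)$ and $H^l(x_y,x_z)$ for $u$ and $Q^l$ when $v$ takes its designated rare value. Then $H^j=hM^j/\mu$. A later round multiplies $H$ by $M^l/M^{l-1}$ if $v\notin S_l$. If $v\in S_l$, it multiplies $H$ by $\alpha_l+(1-\alpha_l)h_E/H^{l-1}_E$, where the subscript denotes the marginal on $E=S_l\cap\{y,z\}$. By induction, the ratios $H^l/h$ lie between positive constants that do not depend on $h$.

Set $h(1,0)=w$ and $h(1,1)=1-w$, with $0<w<1$, and let $h(0,0)=h(0,1)\to0$. Let $\rho_0,\rho_1$ be the limits of $H(1,0)/h(1,0)$ and $H(1,1)/h(1,1)$. Put $\sigma=w\rho_0+(1-w)\rho_1$. Rounds after $j$ act as follows.

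- *Separate* ($v,z\in S_l$): each $\rho_i$ becomes $\alpha_l\rho_i+1-\alpha_l$.
- *Pooled* ($v\in S_l$, $z\notin S_l$): both $\rho_i$ are multiplied by $\alpha_l+(1-\alpha_l)/\sigma$.
- *Tilting* ($v\notin S_l$, $y,z\in S_l$): $\rho_0$ is multiplied by a constant in $(0,1)$, and $\rho_1$ by a constant greater than one.

Other rounds change nothing. Separate and pooled rounds both send $\sigma$ to $\alpha_l\sigma+1-\alpha_l$.

Before round $k$, every dataset containing $v$ contains $y$ and $z$, so $H=hM/\mu$ throughout. Entering round $k$, the $\rho_i$ are therefore constants with $\rho_0>1>\rho_1>0$. As a function of $w$, $\sigma$ vanishes at

$$w^*=-\rho_1/(\rho_0-\rho_1)<0.$$

Round $k$ is pooled. After it, both $\rho_i$ have simple poles at $w^*$, with positive residues $c_0,c_1$ that satisfy $w^*c_0+(1-w^*)c_1=0$. The function $\sigma$ is regular there, with value $1-\alpha_k>0$.

Until the next tilting round, $\sigma(w^*)$ stays finite and positive. So each round multiplies both residues by the same positive number. A tilting round keeps the residues positive and strictly lowers $c_0/c_1$. From then on, as long as this ratio is below its initial value, $w^*c_0+(1-w^*)c_1>0$ and $\sigma$ has a pole. Separate and pooled rounds then multiply both residues by $\alpha_l$, while further tilting rounds lower the ratio again. The ratio thus never returns to its initial value, and the poles survive to the end.

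It follows that the limit $w\rho_0$ of $H^m(1,0)$ has a pole at $w^*$. At the same configuration, every marginal of $u$ tends to $w$ or to a positive constant. So every $u_R$ tends to a constant times an integer power of $w$, and no linear combination of these has a pole at $w^*$. ■

## Appendix III: Proof of Theorem 3

**Necessity.** Suppose the class of $R$ has positive weight. By Theorems 1 and 2, WRIP holds and $p_R=p_{R_a}$ for some $a$ and all $p$. By Lemma 5(b), the headed sets of $R$ are the early sets and the nonempty subsets of overwriting datasets. For a nonempty set $A$ that is not headed, it follows that

$$A\subseteq R(v)\iff A\subseteq S_{b(v)}.\tag{8}$$

Indeed, the left side says that $A\cup\{v\}$ is headed. As $A$ lies in no overwriting dataset, this means that $A\cup\{v\}$ is early. As $A$ is late, that is equivalent to the right side.

Suppose $C$ is a core and $C\subseteq R(v)$, and put $k=b(v)$. By (8), $S_k$ contains the late set $C$. So $S_k$ is unclean and $C\subseteq K_k$. The set $K_k$ is late and lies in no overwriting dataset, so it is not headed. By (8) again,

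$$C\subseteq K_k\subseteq R(v).\tag{9}$$

Taking $C=R(v)$ shows that every core is a bridge.

*(Q2).* If two bridges $T_i,T_l$ with $i<l$ have an unclean intersection, (W2) gives $T_i\subseteq T_l$. A clean set is a clique of $R$, because all its pairs are early.

*(Q1).* Let $C,v,k$ be as in (9), and let $v\to w$. The set $\{v\}$ is unclean, so by (W2) every dataset containing $v$ contains $C$. None of these datasets is overwriting. The linked pair $\{v,w\}$ must therefore be early, so $v\in S_{b(w)}$ or $w\in S_k$.

In the first case, $C\subseteq S_{b(w)}$. In the second, $w\notin K_k$ by (9) and acyclicity. Lemma 2 then gives $K_{b(w)}=K_k$, so again $C\subseteq S_{b(w)}$. Now apply (8).

*(Q3).* Say that a link of $R$ is *created* in the first round $t$ such that $S_t$ contains it and either $a_t=0$ or the link is not contained in $B_{t-1}$. Let $Z$ be a chordless cycle of length at least four, and let $t$ be the last round in which one of its links is created. There are two possibilities.

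(a) Some $w\in Z$ has $b(w)=t$. Both of its links on $Z$ are then created in round $t$, and $w$ is linked to all other members of $S_t$. So $S_t\cap Z=\{w,y,z\}$, where $y,z$ are its neighbors on $Z$. They are unlinked, so $\{y,z\}$ is late.

(b) $Z\subseteq B_{t-1}$. Then $a_t=0$ and $S_t$ is a clique of $R$. So $S_t\cap Z$ is a single link $\{y,z\}$. This pair is late, since otherwise it would have been created before round $t$.

In either case, $Z-S_t$ is the nonempty interior of a path from $y$ to $z$ whose links were created before round $t$. It lies in a piece $U$ of round $t$, with $y,z\in D_U$. The set $D_U$ is unclean. By Lemma 3, $y$ and $z$ are adjacent in $G_{t-1}$, and $U$ meets no earlier bridge.

The path and the edge $\{y,z\}$ form a cycle in the chordal graph $G_{t-1}$. So some interior node $v$ is adjacent to both $y$ and $z$, and $\{y,z,v\}$ lies in a dataset before round $t$. By Lemma 1(b), this triple is early. Since $\{y,z\}$ is late, $\{y,z\}\subseteq S_{b(v)}$, and $v$ is linked in $R$ to both $y$ and $z$.

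In case (b), this gives a triangle within $Z$, which is impossible. In case (a), it gives $Z=\{y,v,z,w\}$, and (8) shows that $v$ and $w$ are both children of $y$ and $z$.

**Sufficiency.** Let $R$ be quasi-perfect. Define sets $\kappa(v)$ recursively. If $R(v)$ is empty or a core, put $\kappa(v)=R(v)$. Otherwise $R(v)$ has a head $i$, and we put $\kappa(v)=\kappa(i)$.

By induction and (Q1), $\kappa(v)$ is empty or is a core contained in $R(v)$. It also contains every nonempty subset of $F(v)$ that is not headed. To see this, note that such a subset lies in $R(v)$, and hence in $F(i)$ when $R(v)$ has head $i$. It follows from (Q1) that $v\to w$ implies $\kappa(v)\subseteq\kappa(w)$.

Number the nodes by increasing $|\kappa(v)|$, breaking ties by a topological order. The resulting order is topological. Consider the database $S_v=F(v)$, for which $T_v=R(v)$. When all $a_v=1$, its output is $p_R$. I show that it satisfies WRIP.

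*(W2).* A headed parent set lies in an earlier family, so every bridge is a core. Hence every bridge in $S_j$ lies in $\kappa(j)$. By induction, $S_v$ is clean whenever $\kappa(v)=\varnothing$.

Let $j<k$, and suppose $A=F(j)\cap F(k)$ is unclean. Then $\kappa(j)\cap\kappa(k)$ is not a clique. Indeed, if $A$ contains an unlinked pair, this pair lies in both sets. Otherwise $A$ is a clique, with some head $i$. Since $A\subseteq F(i)$ is unclean, $\kappa(i)$ is a core, and it lies in both sets.

By (Q2), $\kappa(j)$ and $\kappa(k)$ are nested. The numbering gives $\kappa(j)\subseteq\kappa(k)\subseteq S_k$, which proves (W2).

*(W1).* Suppose it first fails in round $k$, and take $V$ and its cycle from Lemma 4. Each of the first $k$ families meets $V$ in at most two nodes, and every link of $R$ within $V$ is an edge of the cycle.

For each edge $e$ of the cycle that is not a link of $R$, choose $c_e\le k$ with $F(c_e)\cap V=e$. Then $c_e\notin V$, and $e\subseteq\kappa(c_e)$. The node $c_e$ has no child in $V$ or among the other chosen nodes. Otherwise, by (Q1), that child's family would meet $V$ in at least three nodes.

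Replacing each such edge $e$ by the two links into $c_e$ therefore gives a chordless cycle in the skeleton of $R$. It is not a triangle, since $V$ would then be a clique and lie in one of the first $k$ families. By (Q3), it has four nodes, two of which have both cycle neighbors as parents. No node of $V$ has two parents on the cycle. So $|V|=2$, a contradiction.

By Theorem 1, the class of $R$ has weight at least $\prod_k\alpha_k$, which can be made arbitrarily close to one. By Corollary 1, weight one requires $R$ to be perfect. ■
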